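# How Much Search Can a Demonstration Save? Conditional Lower Bounds for Learning Quadratic Control Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the cost of learning a quadratic control Lyapunov function (CLF) from counterexamples and demonstrations, for learners that know the equations of the plant and have an exact verifier. Let $r=n(n+1)/2$ be the number of coefficients for $n$ states, and suppose that a cube of candidates of radius $\delta$ is compatible with the demonstrator. Fix any $n\ge2$ and consider single-input plants built from polynomials and cosines. Under the strong exponential time hypothesis, a learner that uses $a\log_2(1/\delta)$ demonstrations and time $\delta^{-b}$, up to polynomial factors, must have $a+b\ge r-1$. Hence grid search has the optimal exponent when there is no demonstrator, and the center-of-gravity method is within a factor $1.52$ of the fewest demonstrations that a polynomial-time learner can use. A demonstrator that is only smooth and exponentially stabilizing does not lower the exponent at all. For polynomial plants of a suitable constant degree, the exponential time hypothesis implies that polynomial-time learners need $\Omega(n^3)$ demonstrations at $\delta=2^{-n}$, and that deciding whether a quadratic CLF exists takes time $2^{\Omega(n^3)}$. Both bounds match known algorithms.

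## I. Introduction

We study how much computation a demonstrator can save in the search for a control Lyapunov function. In the framework of Ravanbakhsh and Sankaranarayanan [1], [2], a **learner** proposes a candidate, a **verifier** returns a state at which it fails, and a **demonstrator** supplies a control input for that state. The input turns a nonconvex condition on the coefficients into a linear one. For $r$ coefficients in a unit box and robustness radius $\delta$, they bound the number of iterations by $O(r^2\log(1/\delta))$. Classical cutting-plane results reduce the dependence on $r$ to nearly linear.

The oracle lower bounds of convex optimization do not say how much further one can go. The plant is part of the input in [1], so a learner may analyze its equations, and with enough time it needs no demonstration at all. A lower bound on demonstrations must therefore also be a statement about running time.

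We prove such bounds for quadratic candidates, which are used in the experiments of [1]. The bounds rest on the exponential time hypothesis (ETH) or its strong form (SETH). They allow the learner to propose any quadratic form and to request a demonstration at any state.

### A. Illustrative Example: A Planar Gate

Consider, on $[-1,1]^2$ and with $|u|\le1$, the plant
$$\dot x=-h(x)\,x+u\,(-x_1,\ x_2),\qquad h(x)=\Big[(x_1-\tfrac12)^2+(x_2-\tfrac12)^2-\tfrac1{100}\Big]^2 .$$
A positive definite form $V=c_1x_1^2+c_2x_1x_2+c_3x_2^2$ satisfies
$$\dot V=-2hV+2u\,(c_3x_2^2-c_1x_1^2).$$
It can fail only on the circle $h=0$, where $x_1/x_2$ ranges over $[3/4,4/3]$. So $V$ is a CLF exactly when $c_3/c_1\notin[9/16,16/9]$. One demonstration on the circle tells the learner, by its sign, on which side of this interval to look.

Our hard plants contain exponentially many such gates. A form passes all of them only if its coefficients encode a satisfying assignment of a Boolean formula. Each demonstration still reveals only one sign.

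*Contributions:*

1. Under SETH, in every fixed dimension $n\ge2$ and for plants built from polynomials and cosines, $a\log_2(1/\delta)$ demonstrations and time $\delta^{-b}$ require $a+b\ge r-1$ (Theorem 2). Classical methods achieve every pair with $0.66a+b\ge r-1$ (Theorem 1).
2. In the same setting, if the demonstrator is only promised to be smooth and exponentially stabilizing, then $b\ge r-1$ however often it is queried (Theorem 3).
3. For polynomial plants of a sufficiently large constant degree, ETH gives the tight orders $n^3$ for demonstrations at $\delta=2^{-n}$ and $2^{\Theta(n^3)}$ for deciding existence. Under SETH, the trade-off in item 1 also holds asymptotically for polynomial plants (Theorem 4).

## II. Background

We take $S=[-1,1]^n$, $U=[-1,1]$, and plants $\dot x=f(x,u)=f_0(x)+uf_1(x)$ with $f(0,0)=0$. A *trigonometric plant* is given by formulas built from the state variables, rational constants, addition, multiplication and $\cos(2\pi\,\cdot)$. A *polynomial plant* is given by its rational coefficients. Logarithms are binary, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis.

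Candidates are quadratic forms $V(x)=x^tPx$, identified with their $r=n(n+1)/2$ monomial coefficients. A form $V$ is a *CLF* if
$$V(x)>0\quad\text{and}\quad \min_{u\in U}\nabla V\cdot f(x,u)<0\qquad\text{for all }x\in S\setminus\{0\}.\tag{1}$$
A state that violates (1) is a *counterexample*. A *demonstrator* is a map $\mathcal D:S\to U$. A form is *compatible* with $\mathcal D$ if it satisfies (1) with the input $u=\mathcal D(x)$.

The two hypotheses originate in [4]. Let $N$ be the number of Boolean variables.

- **ETH:** for some $\rho>0$, 3-SAT cannot be solved in time $O(2^{\rho N})$.
- **SETH:** for every $\rho<1$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{\rho N})$.

## III. Lower Bound Framework

**Definition 1 (Problem Statement).** An instance consists of a plant $f$, a rational $\delta>0$ and a demonstrator $\mathcal D$. It is *$\delta$-robust* if the coefficient box $[-1,1]^r$ contains a cube of radius $\delta$ whose members are all compatible with $\mathcal D$. A learner reads $f$ and $\delta$, of total bit length $\ell$, and may call two oracles:

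1. the verifier, which accepts a candidate if it is a CLF and otherwise returns a counterexample;
2. the demonstrator, which returns $\mathcal D(x)$ at a state $x$ of the learner's choice.

On every $\delta$-robust instance the learner must output a quadratic CLF, whichever counterexamples it is given. The output need not lie in the box or be compatible with $\mathcal D$.

Learners are deterministic, and time is counted in bit operations. Queries and outputs are rational and have length $\ell^{O(1)}$. Answers are supplied to any requested $\ell^{O(1)}$ digits, and the work done inside the oracles is free.

### A. What a Learner Can Achieve

The following benchmark combines the center-of-gravity method [5] with grid search, and we claim no novelty for it. Like the analysis in [1], it treats oracle answers as exact real numbers. For $D=0$ it needs only rational arithmetic.

**Theorem 1.** *Fix $n$. For every integer $D\ge0$, a CLF can be found on $\delta$-robust instances with at most $D$ demonstrations and*
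$$\big(1+(1-1/\mathrm e)^D\,\delta^{-(r-1)}\big)\,(D+\ell)^{O(1)}$$
*real operations and verifier calls.*

*Proof.* Compatibility is invariant under positive scaling. Normalize $\operatorname{tr}P=1$ and drop the coefficient of $x_1^2$. The compatible forms then lie in $[-1,1]^{r-1}$ and contain a cube of radius $\delta'=\delta/n^2$.

For $D$ rounds, propose the centroid of the current polytope. A counterexample and its demonstration give a linear inequality that all compatible forms satisfy and the centroid violates. By Grünbaum's theorem [6], a closed halfspace containing the centroid of a convex body contains at least $1/\mathrm e$ of its volume. The final polytope $C'$ therefore has volume at most $2^{r-1}(1-1/\mathrm e)^D$.

Now submit every point of $\delta'\mathbb Z^{r-1}\cap C'$. One of them lies in the cube. Since $C'$ contains that cube, the grid cells meeting $C'$ fit in a translate of $2C'$. There are thus $O(\operatorname{vol}(C')/\delta^{r-1})$ such cells, and a graph search with one linear program per visited cell lists them. ∎

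As $\log(\mathrm e/(\mathrm e-1))>0.66$, polynomial time is reached with $\lceil1.52(r-1)\log(1/\delta)\rceil$ demonstrations.

### B. Encoding a Formula in a Candidate

Fix $k$, and let $\Phi$ be a $k$-CNF formula with $N$ variables and no repeated clause. We assume that $N$ is large. Choose $2\le d\le n\le N$ such that $\kappa:=d(d+1)/2-1\le N$. The constants implied in the construction depend only on $k$.

Let $\mathcal Z$ be the $\kappa$-dimensional space of quadratic forms $z$ in $x_1,\dots,x_d$ with $z(e_1)=0$. Put $\xi(x)=x_2+\dots+x_d$.

A *test* $(v,Q,R,w)$ consists of a nonzero $v\in\mathbb Z_{\ge0}^d$ whose first entry is at most $\xi(v)$, an integer $Q\ge1$, and rationals $R\in[0,Q)$ and $w\in(0,1/2]$. Its *centers* are the numbers in $R+Q\mathbb Z$. The test *rejects* $z$ if $z(v)$ is at distance at most $w$ from a center. Given $\gamma>0$, the form $z$ *clears* the test if $z(v)$ is at distance at least $w+\gamma$ from every center.

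**Lemma 1.** *In time $N^{O(1)}$ one can compute tests $(v_j,Q_j,R_j,w_j)$ for $1\le j\le J$, and numbers $\gamma\le1/12$ and $M$, with the following properties.*

1. *$J$, $1/\gamma$, $|v_j|$ and $Q_j$ are at most $N^{O(1)}$, and $w_j+\gamma\le Q_j/2$.*
2. *$\max(N/\kappa,\log N)\le\log M\le(1+o(1))N/\kappa+O(\log N)$.*
3. *If $\Phi$ is satisfiable, some $z\in\mathcal Z$ with coefficients in $[-2M,2M]$ clears every test.*
4. *Any $z\in\mathcal Z$ that no test rejects yields a satisfying assignment, in polynomial time if $z$ is rational.*

*Proof.* Call the $\kappa$ vectors $e_i$ ($2\le i\le d$) and $e_i+e_l$ ($1\le i<l\le d$) *probes*. The coefficients of $z$ are $z(e_i)$ and $z(e_i+e_l)-z(e_i)-z(e_l)$. So the probe values can be prescribed freely, and integer values give integer coefficients.

Let $s=\lceil2\log N\rceil$. Split the variables into $\lceil N/s\rceil$ groups of size at most $s$. Give each group its own prime $p\in(2^s,2^{s+1})$; the prime number theorem supplies enough of them. Distribute the groups evenly among the probes, and set
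$$M=2^{(s+1)\lceil N/(s\kappa)\rceil}.$$
This gives item 2. An integer form $z$ defines an assignment: a group with prime $p$ and probe $\bar v$ takes its values from the low-order bits of $z(\bar v)\bmod p$.

*Clause tests.* For each clause, let $Q$ be the product of the primes of the at most $k$ groups that it meets. By the Chinese remainder theorem there is a vector $v$ with $v\equiv\bar v\pmod p$ for each of these groups. Choose its second entry in $[Q,2Q)$ and its other entries in $[0,Q)$. Every integer form then satisfies $z(v)\equiv z(\bar v)\pmod p$ for these groups. Hence the single residue $z(v)\bmod Q$ determines whether the clause is true. Include the test $(v,Q,R,\frac12)$ for each residue $R$ that makes it false.

*Probe tests.* Let $H$ be the largest entry of any probe or clause vector, and put $\gamma=1/(6\kappa H^2)$. For each probe include $(\bar v,1,\frac12,\frac12-\gamma)$.

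Item 1 holds because there are $N^{O(1)}$ clauses and their moduli satisfy $3\le Q\le(4N^2)^k$.

For item 3, encode a satisfying assignment by integer probe values in $[0,M)$, again using the Chinese remainder theorem. The resulting distances to the centers are $1/2$ for probe tests and at least $1$ for clause tests.

For item 4, every probe value of $z$ is within $\gamma$ of an integer. Rounding these values gives an integer form $\hat z$ whose coefficients are within $3\gamma$ of those of $z$. Thus $|z(v)-\hat z(v)|\le3\gamma\kappa H^2=1/2$ for every clause vector. If the assignment of $\hat z$ falsified a clause, a test of that clause would reject $z$. ∎

### C. Building the Plant

Rescale the test vectors by setting
$$\lambda_j=\frac{j}{8J\,\xi(v_j)},\qquad \alpha_j=\lambda_jv_j .$$
Then $\xi(\alpha_j)=j/(8J)$, $\|\alpha_j\|_1\le1/4$ and $|\alpha_j|<1/5$. We pad vectors in $\mathbb R^d$ with zeros when needed. Define
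$$W=100nM,\qquad \mu=\frac{\gamma\min_j\lambda_j^2}{W},\qquad \delta_0=\frac{\mu}{16n},\qquad \varepsilon=\frac{\mu}{512n}.$$
By Lemma 1,
$$\log(1/\delta_0)=(1+o(1))\,N/\kappa+O(\log N).\tag{2}$$

To a form $V$ with $V(e_1)>0$ associate $z_V\in\mathcal Z$, the restriction of $W\,(V(x)/V(e_1)-|x|^2)$ to $\mathbb R^d$. Put $t_j(\tau)=W(\tau^2/\lambda_j^2-|v_j|^2)$. Substitution gives
$$V(\alpha_j)-\tau^2V(e_1)=\frac{\lambda_j^2\,V(e_1)}{W}\,\big(z_V(v_j)-t_j(\tau)\big).\tag{3}$$

A *track* with *base* $\alpha\in\mathbb Q_{\ge0}^n$, $|\alpha|\le1/4$, is the segment of points $\alpha+\tau e_1$ that lie in $S$. Gates will be placed along tracks. The next definition lists what is needed to do so, and Section IV gives two constructions.

**Definition 2 (Layout).** A layout consists of finitely many tracks, a number $\Gamma$ with $1/\delta_0\le\Gamma\le\delta_0^{-O(1)}$, and smooth functions $E\ge0$, $q$, $\zeta$ on $S$. The number $\Gamma$ and formulas for these functions are computable in time $N^{O(1)}$, and the following hold.

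- **(L1)** $E$ vanishes on the tracks, and every $x\in S$ is within $\Gamma\sqrt{E(x)}$ of a track. The functions $q,\zeta$ are $\Gamma$-Lipschitz and bounded by $\Gamma$ in absolute value. On each track, $\zeta$ equals the first entry of the base.
- **(L2)** Each track either is a *guard*, on which $q\ge1$, or *serves* a test $j$ and a nonempty set $Z$ of its centers. In the second case its base is $(\alpha_j,\varepsilon y)$ with $y\in\{0,1\}^{n-d}$. Writing $\psi=\operatorname{dist}(t_j(\tau),Z)$, we have on this track
$$q\le-1/\Gamma\ \text{ if }\psi\le w_j+\gamma/8,\qquad q>1/\Gamma\ \text{ if }\psi\ge w_j+\gamma/2 .$$
- **(L3)** Given a test and one of its centers $t$, a track serving them can be found in polynomial time. If $d<n$, this is required only for $|t|\le1/\mu$, and there is a guard with base $e_i/8$ for each $i\ge2$.

The plant of a layout is
$$\dot x=-h(x)\,x+\Lambda\,(u+x_1^2)\,g(x),\tag{4}$$
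where
$$h=KE+(1-x_1^2)\,q,\qquad g=x-2(x_1-\zeta)\,e_1,\qquad \Lambda=24n\Gamma^2,$$
and $K$ is a fixed power of $\Gamma$, chosen in Lemma 4. Its description has length $N^{O(1)}$.

On a track we have $g=\alpha-\tau e_1$. For every quadratic form the cross terms therefore cancel, and
$$\nabla V\cdot g=2\big(V(\alpha)-\tau^2V(e_1)\big)\qquad\text{at }x=\alpha+\tau e_1.\tag{5}$$

### D. Implementing the Verifier

**Lemma 2.** *Given a rational quadratic form $V$, one can compute either a rational counterexample for (4) or a satisfying assignment of $\Phi$, in time polynomial in $N$ and the length of $V$. If $\Phi$ is unsatisfiable, no real quadratic form is a CLF for (4).*

*Proof.* If $V$ is not positive definite, symmetric Gaussian elimination gives a counterexample. Suppose that it is. For a track with base $\alpha$, put $\tau_0=\sqrt{V(\alpha)/V(e_1)}$ and $x^0=\alpha+\tau_0e_1$. The track yields a counterexample in two cases.

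**(A)** *$x^0_1\ge1$.* At the endpoint $x_1=1$ of the track we have $h=0$ and $u+x_1^2\ge0$ for all $u\in U$. Also $\nabla V\cdot g\ge0$ by (5). This endpoint is a counterexample.

**(B)** *$x^0_1<1$ and $q(x^0)\le-1/\Gamma$.* By (5), the derivative of $V$ at $x^0$ equals $-2hV>0$ for every input. This value is at least $2^{-\mathrm{poly}}$, since $\tau_0^2$, $\alpha$ and $P$ are rationals of polynomial length. Along the track the derivative is $2^{\mathrm{poly}}$-Lipschitz, uniformly in $u$. Rounding $\tau_0$ down to polynomially many bits gives a rational counterexample.

If no test rejects $z_V$, Lemma 1 gives a satisfying assignment. Otherwise choose a test $j$ and a center $t$ with $|z_V(v_j)-t|\le w_j$.

If $d=n$, take a track serving $j$ and $t$. Its base is $\alpha_j$, so (3) gives $t_j(\tau_0)=z_V(v_j)$. By (L2), case (A) or (B) applies.

If $d<n$, first examine the guards. Unless (A) applies to one of them, $P_{ii}\le64P_{11}$ for all $i$, and so every entry of $P$ has absolute value at most $64P_{11}$. Then $V(\alpha_j)\le4V(e_1)$, whence
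$$|z_V(v_j)|\le4W/\lambda_j^2\le1/(3\mu).$$
Thus $|t|\le1/\mu$, and (L3) provides a track serving $j$ and $t$. Its base satisfies
$$|V(\alpha)-V(\alpha_j)|\le64\big(n\varepsilon/2+n^2\varepsilon^2\big)V(e_1)\le\mu V(e_1)/8 .$$
By (3), $|t_j(\tau_0)-z_V(v_j)|\le\gamma/8$, so again (A) or (B) applies.

Without the rounding step, the same argument covers real forms. ∎

### E. Implementing the Demonstrator

Call a point of a track *critical* if $q\le1/\Gamma$ or $|x_1|\ge3/4$ there. For $z\in\mathcal Z$ let $V_z=\frac12(|x|^2+z/W)$.

**Lemma 3.** *Let $z\in\mathcal Z$ have coefficients in $[-2M,2M]$, and let the coefficients of $V$ be within $\delta_0$ of those of $V_z$. Then $0.45|x|^2\le V\le0.55|x|^2$. At every critical point of a guard, or of a track serving a test that $z$ clears, $\nabla V\cdot g$ has the sign of $\nabla V_z\cdot g$ and absolute value at least $1/\Gamma$. This sign is negative if $|x_1|\ge3/4$.*

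*Proof.* The first claim follows from $|z(x)|\le2Mn|x|^2$ and $|V-V_z|\le n\delta_0|x|^2$.

If $|x_1|\ge3/4$, then $|\tau|\ge1/2$, and (5) gives $\nabla V\cdot g\le2(0.55/16-0.45/4)<-1/8$.

At any other critical point $q\le1/\Gamma$. The track is then not a guard, and (L2) places $t_j(\tau)$ within $w_j+\gamma/2$ of a center. As $z$ clears the test, $|z(v_j)-t_j(\tau)|\ge\gamma/2$. Applying (3) to $V_z$ gives
$$|V_z(\alpha_j)-\tau^2V_z(e_1)|\ge\mu/4 .$$
Replacing $\alpha_j$ by the base $\alpha$ changes the expression inside the absolute value by at most $n\varepsilon^2\le\mu/16$. Since $|\tau|\le5/4$, replacing $V_z$ by $V$ changes it by at most $\delta_0(n+25)/16\le\mu/16$. The sign is preserved, and (5) gives $|\nabla V\cdot g|\ge\mu/4\ge1/\Gamma$. ∎

Let $\beta:\mathbb R\to[0,1]$ be the standard smooth cutoff built from $\exp(-1/t)$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\eta=1/(6\Gamma)$ and $\chi=\frac14\beta(h/\eta)$. The function $\chi$ can be evaluated from the layout to polynomially many digits in polynomial time.

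**Lemma 4.** *Let $\mathcal V$ be a nonempty family of smooth functions with $V(0)=0$, $\nabla V(0)=0$ and $\frac12I\preceq\nabla^2V\preceq2I$ on $S$. Suppose that at each critical point the numbers $\nabla V\cdot g$, $V\in\mathcal V$, have absolute value at least $1/\Gamma$ and a common sign, which is negative if $|x_1|\ge3/4$. Then*
$$\mathcal D(x)=-x_1^2-\chi(x)\operatorname{sign}\big(\nabla V\cdot g(x)\big)\tag{6}$$
*is independent of $V\in\mathcal V$, is smooth, and takes values in $U$. It keeps $S$ invariant, and $\nabla V\cdot f(x,\mathcal D(x))\le-\frac\eta4|x|^2$ on $S$ for every $V\in\mathcal V$.*

*Proof.* Suppose that $h(x)\le\eta$. Then $KE(x)\le2\Gamma$, so a nearest track point $x'$ is within $\Gamma\sqrt{2\Gamma/K}$ of $x$. It has $x_1'=x_1$. The functions $(1-x_1^2)q$, $\zeta$ and $\nabla V\cdot g$ are $\Gamma^{O(1)}$-Lipschitz. Take $K$ to be a fixed power of $\Gamma$ so large that $|x-x'|\le\eta$ and each of these functions changes by at most $\eta$ between $x$ and $x'$.

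Since $(1-x_1^2)q(x)\le h(x)$, we obtain $(1-x_1^2)q(x')\le1/(3\Gamma)$. If $|x_1|<3/4$, this forces $q(x')<1/\Gamma$. So $x'$ is critical in every case.

Consequently, on the closed set $\{h\le\eta\}$ the numbers $\nabla V\cdot g$ have a common, locally constant sign and absolute value at least $1/(2\Gamma)$. This set contains the support of $\chi$, so (6) is smooth and independent of $V$. Where $\chi>0$, the sign is positive only if $|x_1|<3/4$. Hence $\mathcal D\in[-1,1/4]$.

In closed loop,
$$\dot V=-h\,\nabla V\cdot x-\Lambda\chi\,|\nabla V\cdot g|,\qquad \tfrac12|x|^2\le\nabla V\cdot x\le2|x|^2 .$$
Where $h\ge\eta/2$, this is at most $-\frac\eta4|x|^2$. Elsewhere $\chi=1/4$ and $h\ge-\Gamma$, so
$$\dot V\le2n\Gamma-\Lambda/(8\Gamma)=-n\Gamma\le-|x|^2 .$$

Finally, on the faces $x_i=\pm1$ with $i\ge2$ we have $h>\eta$ and $\chi=0$. On the faces $x_1=\pm1$ we have $h\ge0$. Wherever $\chi>0$ on the latter faces, the velocity is $-hx+\Lambda\chi g$ with $x_1g_1=-1+2x_1\zeta<0$. The smooth closed-loop field therefore never points out of $S$, and $S$ is invariant. ∎

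### F. Simulating the Learner

**Lemma 5.** *Let $\delta\le\delta_0$ have length $N^{O(1)}$. If $\Phi$ is satisfiable, then (4) and some smooth demonstrator form a $\delta$-robust instance. If a learner solves such instances within known bounds of $D$ demonstrations and $T$ steps, then satisfiability of $\Phi$ can be decided in time $2^D\,T\cdot\mathrm{poly}(N,\log T)$.*

*Proof.* Take $z$ from item 3 of Lemma 1, and let $\mathcal V$ be the cube of radius $\delta_0$ around $V_z$. It lies in $[-1,1]^r$. By Lemmas 3 and 4, all its members are compatible with the demonstrator (6). Each value of that demonstrator is one of the two numbers $-x_1^2\pm\chi(x)$, which can be computed without knowing $z$.

To decide $\Phi$, run the learner once for each string of $D$ signs. Answer its $i$th demonstration request using the $i$th sign. Pass each verifier query, and the final output, to the algorithm of Lemma 2. If that algorithm returns an assignment, report "satisfiable". Otherwise hand its counterexample to the learner. Abandon any run that exceeds the resource bounds, and report "unsatisfiable" if no run produces an assignment.

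Every reported assignment satisfies $\Phi$. Conversely, suppose that $\Phi$ is satisfiable. One string of signs reproduces the answers of (6). Until an assignment appears, that run is a legitimate interaction with an exact verifier on a $\delta$-robust instance. It must therefore reach a CLF. A CLF has no counterexample, so Lemma 2 returns an assignment at that point at the latest. ∎

**Remark 1.** For a bounded-error randomized learner, the same simulation has one-sided error. The results below thus extend to such learners under the randomized versions of ETH and SETH.

## IV. Hard Instances

We now construct two layouts. For a quantity $X_j$ indexed by the tests, each construction defines a function $\widetilde X(x)$ that equals $X_j$ on the tracks serving test $j$. We write $\widetilde\alpha_{(i)}$ for the $i$th entry of $\widetilde\alpha$. Put
$$A_j=W/\lambda_j^2,\qquad B_j=W|v_j|^2+R_j,\qquad \omega_j=w_j+\gamma/4,\qquad \nu_j=1/Q_j,$$
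and define
$$\zeta=\widetilde\alpha_{(1)},\qquad \theta=\widetilde A\,(x_1-\zeta)^2-\widetilde B .$$
On a track serving test $j$ we then have $\theta=t_j(\tau)-R_j$.

### A. Trigonometric Plants in Fixed Dimension

**Lemma 6.** *For $d=n$ there is a layout whose plant is trigonometric.*

*Proof.* Use one track for each test, with base $\alpha_j$, serving all its centers. Let
$$\widetilde X(x)=\sum_{j=1}^J\frac{X_j}{J}\sum_{m=0}^{J-1}\cos\Big(2\pi m\big(8\xi(x)-j/J\big)\Big).$$
This equals $X_j$ whenever $8J\xi(x)$ is an integer congruent to $j$ modulo $J$. Define
$$E=1-\cos\big(16\pi J\xi(x)\big)+\sum_{i\ge2}\big(x_i-\widetilde\alpha_{(i)}\big)^2,\qquad q=\cos(2\pi\widetilde\nu\widetilde\omega)-\cos(2\pi\widetilde\nu\theta).$$
The formulas have polynomial length, and their values and gradients on $S$ are at most $\delta_0^{-O(1)}$.

The function $E$ vanishes on the tracks. Since $1-\cos2\pi t\ge8\operatorname{dist}(t,\mathbb Z)^2$, the number $8J\xi(x)$ is within $\sqrt E$ of an integer. Let $j\in\{1,\dots,J\}$ be congruent to that integer. As $\widetilde\alpha$ is $N^{O(1)}$-Lipschitz in $\xi$, the point $x$ is within $N^{O(1)}\sqrt E$ of track $j$. This gives (L1).

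On track $j$ we have $q=\cos(2\pi\omega_j/Q_j)-\cos(2\pi\psi/Q_j)$, and both angles lie in $[0,\pi]$. On this interval the cosine decreases and $|\cos t-\cos t'|\ge2(t-t')^2/\pi^2$. So in both cases of (L2), $q$ has the required sign and $|q|\ge\gamma^2/(8Q_j^2)$. Property (L3) is immediate. ∎

**Theorem 2.** *Assume SETH. Fix $n\ge2$ and $a,b\ge0$ with $a+b<r-1$. No learner solves all $\delta$-robust instances with trigonometric plants using $a\log(1/\delta)+O(\log\ell)$ demonstrations and time $\delta^{-b}\ell^{O(1)}$. This holds even if the demonstrator is promised to be smooth.*

*Proof.* Increasing $a$ and $b$ slightly, we may take them to be rational. For any $k$, use Lemma 6 with $\delta=\delta_0$. Here $\kappa=r-1$, so (2) gives $\log(1/\delta)=(1+o(1))N/(r-1)$. By Lemma 5, such a learner would solve $k$-SAT in time
$$2^{\left(\frac{a+b}{r-1}+o(1)\right)N}.$$
The ratio $(a+b)/(r-1)$ is less than $1$ and does not depend on $k$, contrary to SETH. ∎

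Setting $a=0$ shows that the exponent $r-1$ of grid search is optimal. Setting $b=0$ and comparing with Theorem 1 shows that the least coefficient of $\log(1/\delta)$ in the number of demonstrations, for polynomial time, lies between $r-1$ and $1.52(r-1)$.

Lemma 1 of [1] provides a compatible polynomial, of unspecified degree, whenever the demonstrator is smooth and exponentially stabilizing. For a fixed quadratic template, those hypotheses give no improvement in the exponent.

**Theorem 3.** *Assume SETH. Fix $n\ge2$ and $0\le b<r-1$. Consider instances with a trigonometric plant for which $[-1,1]^r$ contains a cube of CLFs of radius $\delta$, and with a smooth demonstrator that keeps $S$ invariant and stabilizes it exponentially. No learner finds a quadratic CLF on all such instances in time $\delta^{-b}\ell^{O(1)}$, however many demonstrations it requests.*

*Proof.* Use the plant of Theorem 2. We construct a stabilizing demonstrator that can be evaluated without solving $\Phi$.

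Each test $j$ on its own is cleared by a form $z_j=\sigma_jx_2^2$ with $\sigma_j\in[0,1]$. For a probe test take $\sigma_j=0$. For a clause test the second entry of $v_j$ is at least $Q_j$, so we can arrange $z_j(v_j)=R_j+1$.

Using translates of the cutoff $\beta$, build a smooth function $\sigma:\mathbb R\to[0,1]$ that equals $\sigma_j$ near $j/(8J)$ and whose first two derivatives are at most $N^{O(1)}$. Let
$$V^\circ(x)=\tfrac12\big(|x|^2+\sigma(\xi(x))\,x_2^2/W\big).$$
Since $W\ge2^{N/(r-1)}$, its Hessian lies between $\frac12I$ and $2I$ on $S$ for large $N$. Near track $j$ it coincides with $V_{z_j}$. Lemma 3 thus verifies the hypothesis of Lemma 4 for $\mathcal V=\{V^\circ\}$, and (6) is a smooth, exponentially stabilizing demonstrator that keeps $S$ invariant.

This demonstrator can be evaluated in polynomial time, because $|\nabla V^\circ\cdot g|\ge1/(2\Gamma)$ wherever $\chi\ne0$. If $\Phi$ is satisfiable, a cube of CLFs of radius $\delta_0$ exists by Lemma 5. The simulation in that lemma now needs a single run. It decides $\Phi$ in time $2^{(b/(r-1)+o(1))N}$ for every $k$, contrary to SETH. ∎

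### B. Polynomial Plants of Bounded Degree

To remove the cosines, we let additional state variables select a test and one of its centers. These variables are scaled by $\varepsilon$, so they barely affect (5).

**Lemma 7.** *Let $L\ge2$ be a constant with $\lfloor\sqrt n\rfloor^L\ge J$. Put $n_c=n-d-L\lfloor\sqrt n\rfloor$, and suppose that $1/\delta_0\le2^{n_c}\le\delta_0^{-O(1)}$. Then there is a layout whose plant is polynomial of degree at most $6L+3$.*

*Proof.* Write $y=(x_{d+1},\dots,x_n)/\varepsilon$. Divide its coordinates into $L$ blocks of size $\lfloor\sqrt n\rfloor$ and counter coordinates $y'_0,\dots,y'_{n_c-1}$. Put
$$m(y)=\sum_i2^iy'_i-2^{n_c-1}.$$
A *word* is a choice of one coordinate from each block. Label the words by tests so that every test occurs. Let $\widetilde X$ be the sum, over all words, of the product of the word's coordinates times $X_j$, where $j$ is its label. This polynomial has degree at most $L$ and vanishes whenever at most one coordinate of $y$ is nonzero.

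A Boolean vector $y$ with exactly one $1$ in each block selects a word, and hence a test $j$. For each such $y$, include the track with base $(\alpha_j,\varepsilon y)$, serving the single center $R_j+m(y)Q_j$. Include also the guards with bases $e_i/8$, $i\ge2$. Since $2^{n_c}\ge16n/\mu$, property (L3) holds. Define
$$E_1=\sum_i(y_i^2-y_i)^2+\sum_{\text{blocks}}\Big(\sum_{i\in\text{block}}y_i-1\Big)^2+\sum_{i=2}^d\big(x_i-\widetilde\alpha_{(i)}\big)^2,$$
$$E_2=\sum_{i\ge2}(64x_i^2-8x_i)^2+\Big(8\sum_{i\ge2}x_i-1\Big)^2,$$
$$E=E_1E_2,\qquad q=\big(\theta-m(y)\widetilde Q\big)^2-\widetilde\omega^2+E_1 .$$
The degrees of $E$ and $q$ are at most $2L+4$ and $6L$. So (4) has degree at most $6L+3$ and can be expanded in polynomial time. All these functions have values and gradients at most $\delta_0^{-O(1)}$ on $S$.

For (L1), note that $E_1$ vanishes on the serving tracks and $E_2$ on the guards. Suppose that $\sqrt{E_1}\le1/(4n)$. Rounding $y$ to a Boolean vector moves each coordinate by at most $2\sqrt{E_1}$, and leaves exactly one $1$ in each block. Hence $x$ is within $\Gamma'\sqrt{E_1}$ of a serving track, for some $\Gamma'=\delta_0^{-O(1)}$. For larger $E_1$ this follows from the diameter of $S$. In the same way, $x$ is within $\Gamma'\sqrt{E_2}$ of a guard.

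A serving track has at least two of its last $n-d$ coordinates equal to $\varepsilon$, while a guard has at most one of them nonzero. So the two families of tracks are at least $\varepsilon$ apart, and $x$ is at least $\varepsilon/2$ from one family. The product of its distances to the two families is at most $\Gamma'^2\sqrt E$. The smaller distance is therefore at most $2\Gamma'^2\sqrt E/\varepsilon$. Also $\zeta=0$ on the guards, as required.

For (L2), on a serving track $q=\psi^2-\omega_j^2$. In both cases this has the required sign and absolute value at least $\gamma^2/32$. On a guard all the interpolants vanish and some block sums to zero, so $q=E_1\ge1$. ∎

**Theorem 4.** *Consider polynomial plants of degree at most $d_f$, with the dimension $n$ part of the input.*

1. *Assume ETH. There are constants $d_f$ and $c>0$ such that no learner solves all $\delta$-robust instances with $\delta=2^{-n}$ using $cn^3$ demonstrations and time $2^{cn^3}\ell^{O(1)}$. Moreover, the existence of a quadratic CLF cannot be decided in time $2^{cn^3}\ell^{O(1)}$.*
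2. *Assume SETH. For all $a,b\ge0$ with $a+b<1$ there is a constant $d_f$ such that no learner solves all $\delta$-robust instances with $\delta=2^{-\lfloor\sqrt n\rfloor}$ using $ar\log(1/\delta)$ demonstrations and time $\delta^{-br}\ell^{O(1)}$.*

*Proof.* In both parts $N\le n^3$ and $J\le N^{O(1)}$. Hence $L$, and with it $d_f=6L+3$, can be chosen to depend only on $k$.

1) Take $k=3$, let $n$ be least with $n^3\ge40N$, and let $d=\lfloor n/2\rfloor$. Then $\kappa\sim n^2/8$, so (2) gives $\log(1/\delta_0)\sim n/5$, while $n_c\sim n/2$. Lemma 7 applies, and $2^{-n}\le\delta_0$. By Lemma 5, the learner would solve 3-SAT in time $2^{(80c+o(1))N}$. This contradicts ETH for small $c$. By Lemmas 2 and 5, the plant has a quadratic CLF exactly when $\Phi$ is satisfiable, which proves the second assertion.

2) We may take $a,b$ rational. Choose a rational $\rho\in(0,1)$ with $a+b<\rho^2$, and let $k$ be given by SETH for $\rho$. Let $n$ be least with $\rho r\sqrt n\ge N$, and put $d=n-(L+1)\lfloor\sqrt n\rfloor$. Then $\kappa\sim r$, $\log(1/\delta_0)\sim\rho\sqrt n$ and $n_c=\lfloor\sqrt n\rfloor$. Again Lemma 7 applies and $\delta\le\delta_0$. Lemma 5 would solve $k$-SAT in time $2^{((a+b)/\rho+o(1))N}$, and $(a+b)/\rho<\rho$. ∎

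Both bounds in part 1 are tight up to the constant $c$. Vaidya's cutting-plane method [7] uses $O(r\log(r/\delta))$ cuts and polynomially many arithmetic operations. At $\delta=2^{-n}$ this is $O(n^3)$ demonstrations.

For the decision problem, a quadratic CLF exists exactly when
$$\exists V\ \forall x,x'\in\mathbb R^n:\ \Big[\sum_i(x_i^2+x_i'^2-1)^2=0\wedge|x|^2>0\Big]\Rightarrow\Big[V(x)>0\wedge\bigvee_{u=\pm1}\nabla V\cdot f(x,u)<0\Big].$$
Renegar's algorithm [8] decides a sentence with two quantifier blocks of sizes $r$ and $2n$, and a bounded number of polynomials of bounded degree, in time $2^{O(rn)}\ell^{O(1)}$. Here that is $2^{O(n^3)}\ell^{O(1)}$. Under ETH, general-purpose quantifier elimination thus has the optimal order of exponent for this problem, although there are only $O(n^2)$ unknown coefficients.

## V. Related Work

*Learning from Counterexamples and Demonstrations:* The framework is due to Ravanbakhsh and Sankaranarayanan [1], and robust compatibility appears in the journal version [2]. Their earlier procedure without a demonstrator [3] has an iteration bound exponential in the number of coefficients. In [1] they motivate the demonstrator by the NP-hardness of that procedure's candidate selection step. Theorem 2 applies to every learner and determines the exponent. To our knowledge, no lower bound on demonstrations was previously known for learners that are given the plant.

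*Oracle Lower Bounds:* Nemirovski and Yudin [9] show that convex problems require $\Omega(r\log(1/\delta))$ oracle calls. Jha and Seshia [10] study the power of oracle-guided synthesis, and Feldman et al. [11] prove exponential query bounds for inferring inductive invariants. Koochakzadeh and Makin [12] bound the number of expert episodes needed for Lyapunov-based control of an unknown plant. Such bounds rely on information being hidden from the learner. Here the input determines the whole set of CLFs.

*Complexity of Lyapunov Analysis:* Bilinear matrix inequalities are NP-hard [13]. Ahmadi, Majumdar and Tedrake [14] prove that deciding the existence of a quadratic Lyapunov function is NP-hard for cubic vector fields. In their instances $|x|^2$ works whenever any function does, so one call to an exact verifier settles the question. Our bounds hold with a free verifier, and Theorem 4 gives the order of the exponent for the decision problem with a control input. Zhao, Zhao and Gan [15] prove exponential lower bounds on the degree of polynomial Lyapunov functions. Those concern the size of a certificate, whereas ours concern the cost of finding a small one.

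*Borrowed Techniques:* Encoding truth values as residues modulo distinct primes goes back to Stockmeyer and Meyer [16]. Enumerating the answers to a bounded number of oracle queries is standard; see Krentel [17]. Sums of squares that vanish on Boolean points, as in $E_1$, are used in [14]. What the construction adds is a way to combine these devices through identity (5), so that nearly every bit of all $r-1$ free coefficients is used while a smooth compatible demonstrator reveals one bit per query.

## VI. Conclusion and Future Work

Under SETH, for trigonometric plants in any fixed dimension $n\ge2$, we have determined the exponent of quadratic CLF search without a demonstrator, and the number of demonstrations needed for polynomial time up to a factor $1.52$. Under ETH, we have determined the corresponding orders of growth for polynomial plants of a sufficiently large constant degree.

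The factor $1.52$ remains open. The bounds are also worst-case: our plants have derivatives polynomial in $1/\delta$, and we have not tried to make $d_f$ small. Natural next cases are cubic plants, templates of higher degree, and demonstrators that return whole trajectories.
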